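\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thm-restate,braket,enumerate,parskip,tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\Fid}{\mathcal{F}_{\calC}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\wal}{\mathsf{WAL}}
\newcommand{\prep}{\mathsf{prep}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Find}{\mathsf{Find}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cnorm}[1]{\lVert #1\rVert_{\calC}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{Tomography of bounded-extent states by relaxed greedy approximation}
\author{Claude}
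\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arunachalam and Dutt proved that a weak agnostic learner for a class $\calC$ of
efficiently preparable states yields a tomography algorithm for all states of bounded
extent over $\calC$. They also showed how to split an arbitrary state into a short sum
over $\calC$ and a residual with small overlap with $\calC$. Their proof carries out
ridge regression coherently, inverting Gram and kernel matrices by quantum singular value
transformation.

We give an elementary proof of both theorems, under the same hypotheses and with the same
guarantees. Our algorithm alternates two steps: average the residual with a small
multiple of the unknown state, and project away the state found by the weak learner.
Both steps are performed exactly on single copies, no matrix is inverted, and convergence
follows from one identity for the norm of a convex combination.
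\end{abstract}

\section{Introduction}

\textbf{\emph{Quantum motivation.}}
A state $\ket\psi$ has \emph{extent} at most $\xi$ over a class $\calC$ if
$\ket\psi=\sum_i a_i\ket{\phi_i}$ with $\ket{\phi_i}\in\calC$ and $\sum_i|a_i|\le\xi$.
For stabilizer states this quantity governs the cost of classical
simulation~\cite{BBC19}. Arunachalam and Dutt~\cite{AD26} showed that it also governs the
cost of learning, for every class with a weak agnostic learner. The natural strategy is to
subtract what has been learned and run the learner on the remainder. The difficulty is
that the remainder must be manufactured from copies of $\ket\psi$, while the states
learned so far may be almost linearly dependent.

\textbf{\emph{Classical motivation.}}
In approximation theory, projecting onto the span of all vectors found so far is called
the \emph{orthogonal} greedy algorithm, and the method of~\cite{AD26} is a regularized
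form of it. The \emph{relaxed} greedy algorithm~\cite{Jon92,BCDD08} is known to converge
equally fast on vectors of bounded extent, and it solves no linear system. This suggests
a question.
\begin{quote}\centering
\emph{Can the relaxed greedy algorithm be run on copies of a state,\\ using an
arbitrarily weak learner?}
\end{quote}
We show that it can, and that this gives a short proof of the main results
of~\cite{AD26}.

\subsection{Main results}

Write $\Fid(\ket\psi)=\sup_{\ket\phi\in\calC}|\ip\phi\psi|^2$. We work in the setting
of~\cite[Definition~1.1]{AD26}.

\begin{tcolorbox}
\begin{definition}[Model class]\label{def:model}
A set $\calC$ of $n$-qubit pure states is a \emph{model class} if:
\begin{enumerate}[$(i)$]
\item Its members have classical descriptions of size $\poly(n)$.
\item It has a \emph{weak agnostic learner}. From $S_\wal$ copies of any state $\ket u$,
and in time $T_\wal$, the learner returns $\ket\phi\in\calC$. With probability at least
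$2/3$ we have $|\ip\phi u|^2\ge\eta(\Fid(\ket u))$, where $\eta:[0,1]\to[0,1]$ is
non-decreasing.
\item From the description of $\ket\phi\in\calC$ one can compute, in time $T_\prep$, a
circuit $V$ of at most $G_\prep$ gates with $V\ket{0^n}=\ket\phi$.
\end{enumerate}
\end{definition}
\end{tcolorbox}

The main theorem is the following. It is~\cite[Theorem~4.2]{AD26}, with $\tau$ as defined
in Lemma~4.1 there.

\begin{restatable}[Tomography]{theorem}{tomography}\label{thm:tomo}
Let $\calC$ be a model class, $\varepsilon,\delta\in(0,1)$, $\xi\ge1$ and
$\tau=\eta(\varepsilon^2/\xi^2)>0$. Given copies of a state $\ket\psi$ of extent at most
$\xi$, one can output a linear combination of $\widetilde O(\xi^2/(\varepsilon^2\tau))$
states of $\calC$ whose normalization is, with probability at least $1-\delta$, within
trace distance $\varepsilon$ of $\ket\psi$. The costs are
\begin{align*}
&\text{Copies: }\ \widetilde O\big(S_\wal\cdot\poly(\xi,1/\varepsilon,1/\tau)\big),\\
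&\text{Time: }\ \widetilde O\big(T_\wal\cdot\xi^2/(\varepsilon^2\tau)
 +S_\wal\cdot\poly(G_\prep,T_\prep,\xi,1/\varepsilon,1/\tau)\big).
\end{align*}
\end{restatable}

In~\cite{AD26} this is derived from an algorithmic decomposition of arbitrary states,
Theorem~1.2 there. We recover that result from the same algorithm.

\begin{restatable}[Decomposition]{theorem}{decomposition}\label{thm:decomp}
Let $\calC$ be a model class, $\varepsilon,\delta\in(0,1)$ and
$\tau=\eta(\varepsilon)>0$. Given copies of any state $\ket\psi$, one can output, with
probability at least $1-\delta$, states $\ket{\phi_1},\dots,\ket{\phi_\kappa}\in\calC$
and $\beta\in\mathbb C^\kappa$ such that $\kappa\le4/(\varepsilon\tau)$ and, up to a
global phase,
\[
\ket\psi=\sum_{i=1}^\kappa\beta_i\ket{\phi_i}+\alpha\ket{\phi_R}
\qquad\text{with}\qquad|\alpha|^2\cdot\Fid(\ket{\phi_R})\le\varepsilon .
\]
The costs are
\begin{align*}
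&\text{Copies: }\ \widetilde O\big(S_\wal\cdot\poly(1/\varepsilon,1/\tau)\big),\\
&\text{Time: }\ \widetilde O\big(T_\wal/(\varepsilon\tau)
 +S_\wal\cdot\poly(G_\prep,T_\prep,1/\varepsilon,1/\tau)\big).
\end{align*}
\end{restatable}

The proofs never use that the learner's outputs lie in $\calC$, only that they can be
described and prepared. So, as in~\cite{AD26}, improper learners are allowed, and the
output is then a sum of their hypotheses.

\paragraph{Prior work.}
Greedy subtraction of stabilizer states was used in~\cite{AD25}. That work needs a
controlled preparation unitary for $\ket\psi$ and reaches only constant trace distance.
Boosting from copies was carried out in~\cite{ADGO25} for the orthonormal class of parity
states. We take from it the division into structure learning and parameter learning, and
the idea of recovering coefficients only up to a common phase. Reading relative phases by
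interference is standard; see, for example,~\cite{ACGN23}. The general theorems are due
to~\cite{AD26} and have since been applied in~\cite{ADGG26,SL26}. Orthogonal projections
are also used in~\cite{BVZ25}, with a preparation unitary for $\ket\psi$ and an incoherent
dictionary, and in~\cite{CC26}, under the further assumption that overlaps of hypotheses
can be computed and their linear combinations prepared.

Our iteration is the relaxed greedy algorithm in the form of Barron, Cohen, Dahmen and
DeVore~\cite[Eqs.~(2.4), (2.9)]{BCDD08}, with a constant relaxation parameter. Without
relaxation it is matching pursuit~\cite{MZ93}, an update that~\cite{AD26} considers and
sets aside because it does not directly give tomography. What we add is the observation
that the relaxed iteration can be run exactly on copies, and an analysis valid for every
$\eta$. This removes the Gram and kernel matrices, singular value
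transformation~\cite{GSLW19}, the error analysis for approximate residual states, and the
call to a general tomography algorithm. The only outside results needed for the two
theorems are the Chernoff--Hoeffding bounds and the usual circuits for multiply controlled
gates.

\subsection{Technical overview}

\paragraph{\emph{Stage 1: Structure learning.}}
Starting from the residual $r_0=\psi$, we repeat
\[
x_t=(1-\lambda)\,r_{t-1}+\lambda\psi,\qquad r_t=(\id-\kb{\phi_t}{\phi_t})\,x_t,
\]
where $\phi_t$ is the learner's answer on $x_t/\norm{x_t}$. Once the $\phi_t$ are fixed,
each of these vectors is obtained from $\psi$ by projections and convex combinations.
These are implemented by postselection with no loss of normalization, and without knowing
any coefficient.

\paragraph{\emph{Why mix in $\psi$?}}
When the learner succeeds, the projection shortens the residual. When it fails, $x_t$ is
almost orthogonal to all of $\calC$, and hence to $\psi$, which has small extent. With
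$\lambda=0$ we would now be stuck, possibly with a long residual. But a vector that is
almost orthogonal to $\psi$ gets \emph{shorter} when moved slightly towards $\psi$. So in
each round one of the two steps makes progress.

\paragraph{\emph{Stage 2: Parameter learning.}}
The vector $\psi-r_t$ is a combination of the learned states, with coefficients that are
known multiples of the amplitudes $\ip{\phi_j}{x_j}$. We measure these by interfering
each with the first.

\subsection{Discussion and open questions}
\begin{enumerate}
\item \emph{Exponents.} We chose parameters to keep the proof short. What is the optimal
overhead in copies for a black-box reduction?
\item \emph{Mixed states.} The analysis treats the input as a vector. Is there a
comparably short argument for mixed inputs?
\end{enumerate}

\section{Preliminaries}

From now on we drop kets on vectors; a \emph{state} is a unit vector. The trace distance
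between states $u,\psi$ is $(1-|\ip u\psi|^2)^{1/2}$. Since this is also the distance from
$\psi$ to the line spanned by $u$,
\begin{equation}\label{eq:line}
\norm{\psi-x}^2\ge1-|\ip u\psi|^2\qquad\text{for every complex multiple $x$ of $u$.}
\end{equation}
Let $\cnorm x=\sup_{\phi\in\calC}|\ip\phi x|$. This is a seminorm,
$\cnorm x\le\norm x$, and $\cnorm{\alpha u}^2=|\alpha|^2\Fid(u)$ for a state $u$. If
$\psi$ has extent at most $\xi$, then expanding $\psi$ gives
\begin{equation}\label{eq:dual}
|\ip x\psi|\le\xi\,\cnorm x\qquad\text{for all }x.
\end{equation}
As in~\cite{AD26}, time is counted in arbitrary one-qubit gates and CNOTs. We take
$S_\wal\ge1$ and $G_\prep\ge n$. The notation $\widetilde O$ hides polylogarithmic
factors, including those in $1/\delta$.

\section{Algorithmic decomposition theorem}\label{sec:decomp}

This section describes the algorithm behind both theorems and proves the following.

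\decomposition*

All parameters are determined by a threshold $\theta\in(0,1)$ with $\eta(\theta)>0$:
\[
\tau=\eta(\theta),\qquad s=\theta\tau/4,\qquad N=\big\lceil s^{-1}\ln(2/s^2)\big\rceil .
\]
Note that $s\le\theta/4$, $N>1/s$ and $(1-s)^N\le s^2/2$.

\subsection{Projections and their implementation}

A \emph{filter} for an operator $A$ is a circuit $U$ on $n$ input qubits and some
ancillas such that $A=(\bra{0\cdots0}\otimes\id)\,U\,(\ket{0\cdots0}\otimes\id)$. In other
words, it is an exact block-encoding with normalization $1$. We run it on a copy of $\psi$
and \emph{accept} if all ancillas read $0$. This happens with probability
$\norm{A\psi}^2$ and leaves exactly the state $A\psi/\norm{A\psi}$. By Hoeffding's bound,
$O(\zeta^{-2}\log(1/\delta))$ runs estimate $\norm{A\psi}^2$ to within $\zeta$, except
with probability $\delta$.

The \emph{size} of a filter is its number of gates, where a gate is a one-qubit unitary
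with any number of controls. A filter of size $g$ needs at most $g$ ancillas, so it
compiles into $O(g(n+g))$ one-qubit gates and CNOTs~\cite[Section~4.3]{NC00}.

\begin{lemma}\label{lem:filter}
\begin{enumerate}[$(i)$]
\item For $\phi\in\calC$, the operators $\id-\kb\phi\phi$ and $\kb{0^n}\phi$ have filters
of size $O(G_\prep)$.
\item If $A,B$ have filters of sizes $g,h$, then $AB$ and $(1-p)A+p\,\omega B$ have
filters of size $g+h+O(1)$, for all $p\in[0,1]$ and $|\omega|=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ Let $V$ prepare $\phi$. Apply $V^\dagger$ and flip an ancilla if the input register
is $0^n$. Finishing with $V$ gives $\id-\kb\phi\phi$. Finishing instead with a NOT on the
ancilla gives $\kb{0^n}\phi$.

$(ii)$ Give the two filters disjoint ancillas. For $AB$, run one after the other. For the
second operator we use the standard construction for linear combinations~\cite{CW12}.
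Rotate a new ancilla to $\sqrt{1-p}\ket0+\sqrt p\ket1$. If it is $0$, run the filter for
$A$. If it is $1$, run the filter for $B$ and apply the phase $\omega$. Then undo the
rotation.
\end{proof}

\subsection{Structure learning}

We first run the weak learner on a filtered state and check its answer.

\begin{lemma}\label{lem:find}
There is a procedure $\Find(A)$ that takes a filter for $A$ and, writing $x=A\psi$, does
one of the following with probability at least $1-\delta/(2N)$:
\begin{enumerate}[$(a)$]
\item it returns $\phi\in\calC$, and $|\ip\phi x|^2\ge s$;
\item it returns $\bot$, and $\norm x^2<\theta/2$;
\item it returns $\bot$, and $x\neq0$ and $\Fid(x/\norm x)<\theta$.
\end{enumerate}
It uses $\widetilde O(S_\wal/\theta+s^{-2})$ copies of $\psi$ and $\widetilde O(1)$ calls
to the learner.
\end{lemma}
\begin{proof}
Let $\gamma=\delta/(6N)$ and $\ell=\lceil\log_3(1/\gamma)\rceil$. Run the filter on
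$\lceil32\ell S_\wal/\theta\rceil$ copies of $\psi$, and return $\bot$ if fewer than
$\ell S_\wal$ are accepted. Otherwise run the learner $\ell$ times on accepted copies.
For each answer $\phi$, estimate $|\ip\phi x|^2$ to within $s/2$; it is the acceptance
probability of the filter for $\kb{0^n}\phi A$. Return an answer whose estimate is at
least $3s/2$, or $\bot$ if there is none.

Take enough runs that all estimates are accurate except with probability $\gamma$. Then
any returned state satisfies $(a)$. Now suppose $\norm x^2\ge\theta/2$ and
$\Fid(x/\norm x)\ge\theta$. By the Chernoff bound, enough copies are accepted except with
probability $e^{-2\ell}\le\gamma$. Except with probability $3^{-\ell}\le\gamma$, some
answer has $|\ip\phi x|^2\ge\tau\norm x^2\ge2s$. Its estimate is at least $3s/2$, so
$\bot$ is not returned.
\end{proof}

\begin{tcolorbox}[colback=gray!10,colframe=black,boxrule=0.5pt]
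\textbf{Algorithm 1: Structure learning}, with relaxation $\lambda\in\{0,s\}$.

\medskip
Set $B_0=\id$ and $L=\emptyset$. For $t=1,\dots,N$:
\begin{enumerate}
\item Set $A_t=(1-\lambda)B_{t-1}+\lambda\id$ and call $\Find(A_t)$.
\item If it returns a state $\phi_t$, set $B_t=(\id-\kb{\phi_t}{\phi_t})A_t$ and add $t$
to $L$.
\item If it returns $\bot$, set $B_t=A_t$. If moreover $\lambda=0$, stop.
\end{enumerate}
\end{tcolorbox}

The operators are stored as filters. By Lemma~\ref{lem:filter} each round adds
$O(G_\prep)$ to the size, so all of them have size $O(NG_\prep)$. From now on we assume
that every call to $\Find$ behaves as in Lemma~\ref{lem:find}, which holds with
probability at least $1-\delta/2$.

Write $x_t=A_t\psi$ and $r_t=B_t\psi$; these have norm at most $1$. For $t\notin L$ we
have $r_t=x_t$. For $t\in L$, put $c_t=\ip{\phi_t}{x_t}$. Then $|c_t|^2\ge s$ and
$r_t=x_t-c_t\phi_t$ is orthogonal to $\phi_t$, so
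\begin{equation}\label{eq:drop}
\norm{r_t}^2\le\norm{x_t}^2-s\qquad(t\in L).
\end{equation}
Let $m$ be the last round executed. Since $\psi-x_t=(1-\lambda)(\psi-r_{t-1})$ and
$r_0=\psi$, induction gives
\begin{equation}\label{eq:unroll}
\psi-r_m=\sum_{t\in L}(1-\lambda)^{m-t}c_t\,\phi_t .
\end{equation}

\subsection{Parameter learning}

\begin{lemma}\label{lem:param}
After Algorithm~1, $\widetilde O(s^{-9})$ further copies suffice to compute the
coefficients of a vector $v=\sum_{t\in L}\beta_t\phi_t$ such that, with probability at
least $1-\delta/2$, for some $z\in\mathbb C$ with $|z|=1$,
\[
\norm{\psi-zv}^2\le\norm{r_m}^2+s^2/2\qquad\text{and}\qquad
\cnorm{\psi-zv}^2\le\cnorm{r_m}^2+s^2/2 .
\]
\end{lemma}
\begin{proof}
If $L=\emptyset$ then $r_m=\psi$ and we take $v=0$. Otherwise let $j=\min L$ and write
$c_j=za$ with $|z|=1$ and $a\ge\sqrt s$. For $t\in L$, polarization gives
\[
p_t:=c_t\overline{c_j}=\sum_{\omega\in\{\pm1,\pm i\}}\omega\,
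\Big|\frac{c_t+\omega c_j}2\Big|^2 .
\]
The squared modulus on the right is the acceptance probability of the filter for
$\frac12\kb{0^n}{\phi_t}A_t+\frac\omega2\kb{0^n}{\phi_j}A_j$. Let $\zeta=s^3/(24N)$. With
$\widetilde O(N/\zeta^2)=\widetilde O(s^{-9})$ copies we obtain estimates with
$|\hat p_t-p_t|\le\zeta$ for all $t\in L$, except with probability $\delta/2$. Output
\[
\beta_t=(1-\lambda)^{m-t}\,\hat p_t/\hat a,\qquad\text{where }\hat a=|\hat p_j|^{1/2}.
\]
As $p_j=a^2$, we have $|\hat a-a|\le\zeta/\sqrt s$, and so $\hat a\ge\sqrt s/2$. As
$zp_t=ac_t$ and $|c_t|\le1$,
\[
\Big|\frac{z\hat p_t}{\hat a}-c_t\Big|
\le\frac{|\hat p_t-p_t|+|a-\hat a|}{\hat a}\le\frac{4\zeta}s=\frac{s^2}{6N}.
\]
By~\eqref{eq:unroll}, $\psi-zv$ is within $s^2/6$ of $r_m$ in $\norm\cdot$, and hence in
$\cnorm\cdot$. Both claims follow because $(y+s^2/6)^2\le y^2+s^2/2$ for $y\in[0,1]$.
\end{proof}

\paragraph{Putting everything together.}
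The two stages together fail with probability at most $\delta$. They make
$\widetilde O(1/s)$ calls to the learner and to the procedure in
Definition~\ref{def:model}$(iii)$. Each copy of $\psi$ passes through one filter, of size
$O(NG_\prep)$. The total cost is therefore
\begin{equation}\label{eq:cost}
\widetilde O\big(S_\wal/(\theta s)+s^{-9}\big)\text{ copies}\quad\text{and}\quad
\widetilde O\big(T_\wal/s+S_\wal\cdot\poly(G_\prep,T_\prep,1/s)\big)\text{ time}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Run both stages with $\theta=\varepsilon$ and $\lambda=0$, at cost~\eqref{eq:cost}. Here
$x_t=r_{t-1}$, so~\eqref{eq:drop} gives $|L|\le1/s=4/(\varepsilon\tau)$. As $N>1/s$, the
algorithm stops because $\Find$ returns $\bot$. Thus $(b)$ or $(c)$ of
Lemma~\ref{lem:find} holds for $x_m=r_m$.

If $L=\emptyset$, then $r_m=\psi$ has norm $1$, so $\Fid(\psi)<\varepsilon$ and the empty
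sum works. Otherwise $\norm{r_m}^2\le1-s$, and therefore
\[
\cnorm{r_m}^2\le\max\{\theta/2,\ \theta(1-s)\}\le\theta-s^2 .
\]
Lemma~\ref{lem:param} gives $\cnorm{\psi-zv}^2\le\varepsilon$. This is the theorem, with
$\alpha\phi_R=\bar z\psi-v$.
\end{proof}

\section{Utility of relaxation}

We now take $\lambda=s$. The next lemma says that if the states on which the learner may
fail all have fidelity at most $\Delta$ with $\psi$, then the algorithm reaches infidelity
$\Delta$.

\begin{lemma}\label{lem:main}
Let $\theta\le\Delta\le1-s$. Suppose that $|\ip u\psi|^2\le\Delta$ for every state $u$
with $\Fid(u)<\theta$. Run both stages with $\lambda=s$. Then, with probability at least
$1-\delta$, the output $v$ is nonzero and $|\ip v\psi|^2/\norm v^2\ge1-\Delta$.
\end{lemma}
\begin{proof}
For any vectors $r,\psi$ we have
$\norm{(1-s)r+s\psi}^2=(1-s)\norm r^2+s\norm\psi^2-s(1-s)\norm{\psi-r}^2$.
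Since $\psi-x_t=(1-s)(\psi-r_{t-1})$, this reads
\begin{equation}\label{eq:key}
\norm{x_t}^2=(1-s)\norm{r_{t-1}}^2+s-\frac s{1-s}\norm{\psi-x_t}^2 .
\end{equation}
Let $D=\Delta-s^2$, so that $D\ge\theta/2$. We show by induction that
\[
\norm{r_t}^2\le D+(1-s)^t .
\]
This is clear for $t=0$. In round $t$, consider the three outcomes of
Lemma~\ref{lem:find}.
\begin{enumerate}[$(a)$]
\item By~\eqref{eq:drop} and~\eqref{eq:key},
$\norm{r_t}^2\le\norm{x_t}^2-s\le(1-s)\norm{r_{t-1}}^2$.
\item Here $\norm{r_t}^2=\norm{x_t}^2<\theta/2\le D$.
\item The hypothesis applies to $u=x_t/\norm{x_t}$, so
$\norm{\psi-x_t}^2\ge1-\Delta$ by~\eqref{eq:line}. Also
$\frac{1-\Delta}{1-s}\ge(1+s)(1-\Delta)\ge1-D$, because $1-\Delta\ge s$.
Hence~\eqref{eq:key} gives
$\norm{r_t}^2=\norm{x_t}^2\le(1-s)\norm{r_{t-1}}^2+sD$.
\end{enumerate}
The bound is preserved in each case. All $N$ rounds are executed, so
$\norm{r_m}^2\le D+s^2/2=\Delta-s^2/2$. Lemma~\ref{lem:param} now gives
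$\norm{\psi-zv}^2\le\Delta<1$. Thus $v\ne0$, and~\eqref{eq:line} with $u=v/\norm v$
finishes the proof.
\end{proof}

\subsection{Tomography of states with bounded extent}

\tomography*

\begin{proof}
Take $\theta=\varepsilon^2/\xi^2$ and $\Delta=\varepsilon^2\ge\theta$.
By~\eqref{eq:dual}, a state $u$ with $\Fid(u)<\theta$ has
$|\ip u\psi|^2\le\xi^2\theta=\Delta$. If $\varepsilon^2\le1-s$, Lemma~\ref{lem:main}
shows that $v/\norm v$ is within trace distance $\varepsilon$ of $\psi$. The vector $v$
has at most $N$ terms, and the cost is~\eqref{eq:cost} with
$1/s=4\xi^2/(\varepsilon^2\tau)$.

If $\varepsilon^2>1-s$, a single state of $\calC$ is enough. Taking $x=\psi$
in~\eqref{eq:dual} gives $\Fid(\psi)\ge1/\xi^2\ge\theta$. So $\Find(\id)$ returns $\phi$
with $|\ip\phi\psi|^2\ge s>1-\varepsilon^2$, and we output $\phi$.
\end{proof}

\subsection{Boosting weak agnostic learners}

Lemma~\ref{lem:main} also turns the weak learner into a strong improper one.

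\begin{corollary}
Let $\varepsilon,\delta\in(0,1)$ with $\eta(\varepsilon^2/4)>0$, and let $\psi$ be a state
with unknown $\opt=\Fid(\psi)\ge\varepsilon$. With $\theta=\varepsilon^2/4$ and
$\lambda=s$, the normalized output has fidelity at least $\opt-\varepsilon$ with $\psi$,
with probability at least $1-\delta$. The cost is~\eqref{eq:cost}.
\end{corollary}
\begin{proof}
Let $u$ be a state with $\Fid(u)<\theta$, and let $y=\psi-\ip u\psi u$. Then
$\norm y\ge\cnorm y\ge\sqrt\opt-\varepsilon/2\ge0$, so
$1-|\ip u\psi|^2=\norm y^2\ge\opt-\varepsilon+\theta$. Apply Lemma~\ref{lem:main} with
$\Delta=1-\opt+\varepsilon-\theta$, which lies in $[\theta,1-\theta]$.
\end{proof}

The corresponding statement~\cite[Theorem~1.3]{AD26} is phrased with $\eta(\varepsilon)$
where we have $\eta(\varepsilon^2/4)$. The two are polynomially related when $\eta$ is a
power function. For this corollary we do not claim the former dependence for general
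$\eta$.

\section{Applications}

The learner enters only in Lemma~\ref{lem:find}, where fidelity at least $\theta$ must be
turned into fidelity at least $\tau$. The tomography algorithms of~\cite{AD26} follow by
inserting known learners at $\theta=\varepsilon^2/\xi^2$. Below we take
$\varepsilon\le1/2$.

\paragraph{Stabilizer extent.}
Stabilizer states have efficiently computable preparation circuits of size $O(n^2)$. The
learner of~\cite{CGYZ25} achieves $\tau=\theta/2$ in time
$\poly(n,(1/\theta)^{\log(1/\theta)})$. Theorem~\ref{thm:tomo} then gives tomography in
time $\poly(n,(\xi/\varepsilon)^{\log(\xi/\varepsilon)})$. The learner of~\cite{AD25}
achieves $\tau=\Omega(\theta^{C})$, for a constant $C$, in time $\poly(n,1/\theta)$, which
gives time $\poly(n,\xi,1/\varepsilon)$. It relies on an algorithmic polynomial
Freiman--Ruzsa conjecture, an assumption since removed in~\cite{ADGG26}.

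\paragraph{MPS extent.}
For matrix product states of bond dimension $d$, the improper learner of~\cite{BBK25}
achieves $\tau=\theta/2$ in time $\poly(n,d,1/\theta)$. Its output is a matrix product
state of bond dimension $\poly(n,d,1/\theta)$, which can be prepared
efficiently~\cite{SSV05}. Theorem~\ref{thm:tomo} gives tomography in time
$\poly(n,d,\xi,1/\varepsilon)$.

\begin{thebibliography}{ADGO25}
\small

\bibitem[ACGN23]{ACGN23}
J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en and G.~Nannicini.
Quantum tomography using state-preparation unitaries. \emph{SODA}, 2023. arXiv:2207.08800.

\bibitem[AD25]{AD25}
S.~Arunachalam and A.~Dutt.
Learning stabilizer structure of quantum states. arXiv:2510.05890, 2025.

\bibitem[AD26]{AD26}
S.~Arunachalam and A.~Dutt.
Tomography of quantum states with bounded extent. arXiv:2606.07425, 2026.

\bibitem[ADGG26]{ADGG26}
S.~Arunachalam, A.~Dutt, S.~Grewal and A.~Gupte.
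Marton's conjecture in polynomial time. arXiv:2609.20771, 2026.

\bibitem[ADGO25]{ADGO25}
S.~Arunachalam, A.~Dutt, A.~Gheorghiu and M.~de Oliveira.
Learning depth-3 circuits via quantum agnostic boosting. arXiv:2509.14461, 2025.

\bibitem[BBC+19]{BBC19}
S.~Bravyi, D.~Browne, P.~Calpin, E.~Campbell, D.~Gosset and M.~Howard.
Simulation of quantum circuits by low-rank stabilizer decompositions.
\emph{Quantum} 3:181, 2019.

\bibitem[BBK+25]{BBK25}
A.~Bakshi, J.~Bostanci, W.~Kretschmer, Z.~Landau, J.~Li, A.~Liu, R.~O'Donnell and E.~Tang.
Learning the closest product state. \emph{STOC}, 2025.

\bibitem[BCDD08]{BCDD08}
A.~R. Barron, A.~Cohen, W.~Dahmen and R.~A. DeVore.
Approximation and learning by greedy algorithms.
\emph{Ann. Statist.} 36(1):64--94, 2008.

\bibitem[BVZ25]{BVZ25}
A.~Bellante, S.~Vanerio and S.~Zanero.
Quantum sparse recovery and quantum orthogonal matching pursuit. arXiv:2510.06925, 2025.

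\bibitem[CC26]{CC26}
C.~Cedillo Vayson de Pradenne and J.~Cotler.
Proper agnostic learning of matrix product states and tree tensor networks.
arXiv:2609.30148, 2026.

\bibitem[CGYZ25]{CGYZ25}
S.~Chen, W.~Gong, Q.~Ye and Z.~Zhang.
Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation.
\emph{STOC}, 2025. arXiv:2408.06967.

\bibitem[CW12]{CW12}
A.~M. Childs and N.~Wiebe.
Hamiltonian simulation using linear combinations of unitary operations.
\emph{Quantum Inf. Comput.} 12:901--924, 2012.

\bibitem[GSLW19]{GSLW19}
A.~Gily\'en, Y.~Su, G.~H. Low and N.~Wiebe.
Quantum singular value transformation and beyond. \emph{STOC}, 2019.

\bibitem[Jon92]{Jon92}
L.~K. Jones.
A simple lemma on greedy approximation in Hilbert space and convergence rates for
projection pursuit regression and neural network training.
\emph{Ann. Statist.} 20(1):608--613, 1992.

\bibitem[MZ93]{MZ93}
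S.~Mallat and Z.~Zhang.
Matching pursuits with time-frequency dictionaries.
\emph{IEEE Trans. Signal Process.} 41(12):3397--3415, 1993.

\bibitem[NC00]{NC00}
M.~A. Nielsen and I.~L. Chuang.
\emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2000.

\bibitem[SL26]{SL26}
P.~Sinha and B.~Lovitz.
Improved bounds on stabilizer extent and Clifford rank. arXiv:2610.06819, 2026.

\bibitem[SSV+05]{SSV05}
C.~Sch\"on, E.~Solano, F.~Verstraete, J.~I. Cirac and M.~M. Wolf.
Sequential generation of entangled multiqubit states.
\emph{Phys. Rev. Lett.} 95:110503, 2005.

\end{thebibliography}
\end{document}
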